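\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\problem}[3]{%
\begin{list}{}{\setlength{\leftmargin}{5.5em}%
\setlength{\rightmargin}{1em}\setlength{\labelwidth}{5em}%
\setlength{\topsep}{1ex}}
\item[\bf Problem:] \textsc{#1}
\item[\bf Instance:] #2
\item[\bf Question:] #3
\end{list}}

\begin{document}
\title{On the Hardness of Entropy Minimization:\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kova\v cevi\'c, Stanojevi\'c, and \v Senk proved that it is NP-complete to
decide whether two distributions $P$ and $Q$ have a coupling of entropy
$H(P)$. Their proof identifies the question with a number partitioning
problem and quotes the hardness of the latter, which in its strong form
rests on a long chain of reductions. We give a short direct proof that
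yields strong NP-completeness at once and quotes no hardness result other
than Cook's theorem. The vertices of a graph are named by consecutive
integers, and the edge $\{a,b\}$ is given the weight $(ab)^2$. A single
congruence then shows that the set of edges at a vertex is determined by its
total weight. The corresponding theorems on the variation of information and
on optimal channels follow in a few lines each.
\end{abstract}

\section{Introduction}

The joint entropy $H(X,Y)$ is never smaller than $H(X)$. If only the
distributions of $X$ and $Y$ are prescribed, one may ask whether some joint
distribution attains this bound. The main theorem of Kova\v cevi\'c,
Stanojevi\'c, and \v Senk \cite{kss12} states that this question is
NP-complete. They deduce that it is NP-hard to minimize joint or conditional
entropy, or to maximize mutual information, over polytopes, and they prove
strong NP-completeness for a variant in which only one marginal is fixed. The
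purpose of this note is to give a simpler proof of these results.

The known arguments observe that the bound is attained exactly when the
masses of $X$ can be grouped so as to produce the masses of $Y$, and then
quote the hardness of a grouping problem. This is \textsc{Subset sum} in
\cite{kss12}, a form of bin packing in the earlier work of Vidyasagar
\cite{vid}, and a version of \textsc{Subset sum} with several targets in
\cite{eck}. The strong forms in \cite{kss12,kss15} come from
3-\textsc{Partition}. Hardness of approximation is treated in \cite{wang}.

The quoted problems are special cases of the entropy problem, up to a
rescaling. We do not claim to shorten that rescaling. The difficulty lies in
the results quoted, and it is the complete proof that we simplify. The
textbook reduction from 3-\textsc{Sat} to \textsc{Subset sum} \cite{clrs} is
not long, but its numbers are exponentially large, so the strong form needs
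a second proof. The standard one \cite{gj} passes from \textsc{Sat} through
3-\textsc{Sat}, 3-\textsc{Dimensional matching}, 4-\textsc{Partition}, and
3-\textsc{Partition}. Here both routes are replaced by one reduction from
\textsc{Independent set}, which has one number for each vertex, one for each
edge, and no gadgets or digit blocks. The facts about vertices of
transportation polytopes used in \cite{kss12} are not needed either.

The closest reductions that we know of were designed for bin packing with few
bins. Jansen, Kratsch, Marx, and Schlotter \cite{jkms} start from subgraph
isomorphism and pass through a ten-dimensional packing problem. Bringmann,
D\"urr, and W\k{e}grzycki \cite{bdw} start from sparse 3-\textsc{Sat} and let
the bins communicate through blocks of bits. Several of our ingredients are
borrowed. Viewing an independent set as a family of disjoint edge sets goes
back to Karp \cite{karp}. A bin that collects all unused numbers appears in
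\cite{bdw}, and equalizing bins by large filler items is folklore (see, e.g.,
\cite[App.~A]{bm}). Forcing many equalities by one sum of squares is the idea
behind Behrend's construction \cite{behrend} and the squaring trick of
Abboud, Lewi, and Williams \cite{alw}. We have not seen elsewhere the edge
weights of Lemma~\ref{star} or the reduction built on them.

\section{Basic definitions}

We fix the notation and prove the one fact about entropy that the main
theorem requires.

\subsection{Shannon information measures}

For a distribution $P=(p_1,\ldots,p_n)$, put $H(P)=-\sum_i p_i\log p_i$,
where $0\log 0=0$. If $(X,Y)$ has joint distribution $S=(s_{i,j})$ with
marginals $P$ and $Q$, then $H(X,Y)=H(S)$, the conditional entropies are
$H(Y|X)=H(S)-H(P)$ and $H(X|Y)=H(S)-H(Q)$, and the mutual information is
\begin{equation}\label{mi}
  I(S)=H(P)+H(Q)-H(S).
\end{equation}

\subsection{Transportation polytopes}

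The transportation polytope $\mathcal C(P,Q)$ consists of the nonnegative
matrices with row sums $P$ and column sums $Q$. A \emph{grouping} of numbers
$d_1,\ldots,d_n$ into \emph{targets} $t_1,\ldots,t_m$ is a map
$f\colon\{1,\ldots,n\}\to\{1,\ldots,m\}$ such that
\[
  \sum_{i:\,f(i)=j} d_i=t_j\qquad\text{for every } j.
\]
Dividing both lists by the same constant does not change the groupings. The
following lemma is the standard equality case of $H(X,Y)\ge H(X)$, which is
also the starting point of \cite{kss12,vid}.

\begin{lemma}\label{group}
Let all $p_i$ be positive. Every $S\in\mathcal C(P,Q)$ has $H(S)\ge H(P)$,
and equality holds for some $S$ if and only if $P$ can be grouped into $Q$.
\end{lemma}
\begin{IEEEproof}
In the identity
\[
  H(S)-H(P)=\sum_{s_{i,j}>0}s_{i,j}\log\frac{p_i}{s_{i,j}}
\]
every term is nonnegative, since $s_{i,j}\le p_i$. All terms vanish exactly
when each row $i$ has its whole mass in one column $f(i)$. A matrix of this
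form has column sums $Q$ exactly when $f$ is a grouping.
\end{IEEEproof}

\section{Entropy over transportation polytopes}

\subsection{The computational problems}

The problem posed in \cite{kss12} is the following.

\problem{Entropy minimization}
{Distributions $P=(p_1,\ldots,p_n)$ and $Q=(q_1,\ldots,q_m)$ with positive
rational masses.}
{Does some $S\in\mathcal C(P,Q)$ satisfy $H(S)=H(P)$?}

We call such a problem \emph{strongly} NP-complete if it is NP-complete and
remains so when the masses are written over a common denominator, with all
integers in unary. Our reduction starts from a problem with no numerical
structure.

\problem{Independent set}
{A simple graph $(V,E)$ with $r$ vertices, and an integer $k$ with
$1\le k<r$.}
{Are there $k$ pairwise nonadjacent vertices?}

Its NP-hardness is one step from Cook's theorem that satisfiability of CNF
formulas is NP-complete \cite{cook}. Following \cite{karp}, take a vertex for
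each occurrence of a literal, join two occurrences if they lie in the same
clause or are complementary, and let $k$ be the number of clauses. An
independent set of size $k$ is then a consistent choice of one literal from
each clause. (The excluded cases $k=0$ and $k\ge r$ are trivial to decide.)

\subsection{The proof of NP-hardness}

Name the vertices $r^6+1,\ldots,r^6+r$, and give the edge $\{a,b\}$ the
weight
\[
  w(\{a,b\})=(ab)^2 .
\]
Write $w(F)$ for the total weight of a set $F\subseteq E$, and $E_v$ for the
set of edges containing the vertex $v$.

\begin{lemma}\label{star}
If $F\subseteq E$ and $w(F)=w(E_v)$, then $F=E_v$.
\end{lemma}
\begin{IEEEproof}
Every weight in $E_v$ is divisible by $v$, so
\[
  0\equiv w(F)\equiv\sum_{\{a,b\}\in F}(a-v)^2(b-v)^2 \pmod v .
\]
The last sum has fewer than $r^2$ terms, each in $[0,r^4)$. It is thus a
nonnegative multiple of $v$ smaller than $r^6<v$, and so it is zero. Hence
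every edge of $F$ contains $v$, that is, $F\subseteq E_v$. The weights are
positive and the totals agree, so $F=E_v$.
\end{IEEEproof}

\begin{theorem}\label{main}
\textsc{Entropy minimization} is strongly NP-complete.
\end{theorem}
\begin{IEEEproof}
Given an instance of \textsc{Independent set}, put $W=w(E)$ and $M=2W+1$.
Take the positive integers
\[
  w(e)\quad(e\in E),\qquad\quad M-w(E_v)\quad(v\in V).
\]
Their sum is $D=rM-W$. As targets take $k$ copies of $M$ and the remainder
$D-kM$, which is positive because $k<r$. Divide both lists by $D$ to obtain
$P$ and $Q$. Each weight is $O(r^{24})$, so $D=O(r^{27})$, and the instance
can be written in unary in polynomial time. By Lemma~\ref{group}, it suffices
to show that a grouping exists if and only if the graph has $k$ independent
vertices.

Given $k$ independent vertices, group the number of each such vertex $v$ with
the numbers of the edges in $E_v$. These $k$ groups are disjoint and have sum
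$M$. The remaining numbers form the last group.

Conversely, consider a group with sum $M$. It contains a vertex number,
because the edge numbers total only $W<M$. It contains only one, because each
vertex number is at least $M-W>M/2$. If that vertex is $v$, the edges in the
group have total weight $w(E_v)$, so by Lemma~\ref{star} they are exactly
$E_v$. The first $k$ groups therefore give $k$ distinct vertices with
disjoint sets $E_v$, and no two such vertices are adjacent.

Finally, the problem is in NP. By Lemma~\ref{group} a grouping is a
certificate, and it is checked by adding rational numbers.
\end{IEEEproof}

On $\mathcal C(P,Q)$, the quantities $H(X,Y)$, $H(X|Y)$, $H(Y|X)$, and
$-I(S)$ differ by constants, so they have the same minimizers. From any
minimizer one reads off the answer to \textsc{Entropy minimization} by
checking whether each row has a single nonzero entry. All four optimization
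problems are therefore strongly NP-hard over transportation polytopes, and
hence over general polytopes.

\section{Pseudometrics defined by couplings}

The pseudometrics considered in \cite{kss12}, the first of which also appears
in \cite{vid}, are
\begin{align*}
 \underline\Delta(P,Q)&=\inf_{S\in\mathcal C(P,Q)}\{H(S)-I(S)\},\\
 \underline\Delta'(P,Q)&=\inf_{S\in\mathcal C(P,Q)}\{1-I(S)/H(S)\}.
\end{align*}
We take $P$ and $Q$ as in \textsc{Entropy minimization}, and for
$\underline\Delta'$ we assume $H(P)>0$.

\begin{theorem}
It is strongly NP-complete to decide whether
$\underline\Delta(P,Q)=H(P)-H(Q)$, and also to decide whether
$\underline\Delta'(P,Q)=1-H(Q)/H(P)$.
\end{theorem}
\begin{IEEEproof}
Let $h$ be the minimum of $H$ on $\mathcal C(P,Q)$, which exists by
compactness. By \eqref{mi},
\begin{align*}
 \underline\Delta(P,Q)&=2h-H(P)-H(Q),\\
 \underline\Delta'(P,Q)&=2-\big(H(P)+H(Q)\big)/h .
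\end{align*}
Each of the two equations in the statement thus says that $h=H(P)$. The
instances constructed in Theorem~\ref{main} have $n\ge r\ge2$, so $H(P)>0$
for them, and that theorem applies.
\end{IEEEproof}

\section{One marginal fixed}

Let $\mathcal C(P,m)$ be the set of nonnegative matrices with $m$ columns and
row sums $P$. The second problem of \cite{kss12} asks whether a given source
can send $\log m$ units of information through some channel with $m$ outputs.

\problem{Optimal channel}
{A distribution $P=(p_1,\ldots,p_n)$ with positive rational masses, and a
positive integer $m$.}
{Does some $S\in\mathcal C(P,m)$ satisfy $I(S)\ge\log m$?}

\subsection{The proof of NP-hardness}

No new source of hardness is needed. It is enough to make the targets equal.

\begin{theorem}\label{channel}
\textsc{Optimal channel} is strongly NP-complete.
\end{theorem}
\begin{IEEEproof}
If $S\in\mathcal C(P,m)$ has column sums $Q$, then
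\[
  \log m-I(S)=\big(\log m-H(Q)\big)+\big(H(S)-H(P)\big).
\]
The first bracket is nonnegative and vanishes exactly when $Q$ is uniform
\cite[Thm.~2.6.4]{cover}. By Lemma~\ref{group}, the answer is therefore
positive if and only if $P$ can be grouped into $(1/m,\ldots,1/m)$.

Take the integers and the targets $t_1,\ldots,t_m$ from the proof of
Theorem~\ref{main}. Both lists have sum $D$. Add the $m$ new numbers
$3D-t_j$, which raises the total to $3Dm$, and replace every target by $3D$.
A grouping of the old instance extends to the new one by adding $3D-t_j$ to
the $j$th group. Conversely, each new number is at least $2D$, so each of the
$m$ groups of sum $3D$ contains exactly one of them, and the old numbers that
accompany $3D-t_j$ sum to $t_j$. Dividing by $3Dm=O(r^{28})$ completes the
reduction.

For membership in NP, reject if $m>n$, since no group can be empty, and
otherwise use the grouping as a certificate.
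\end{IEEEproof}

As noted in \cite{kss12}, the cases $m=2$ of the two problems are
\textsc{Subset sum} and \textsc{Partition}; this is immediate from the
descriptions by groupings above. Those cases are NP-complete \cite{karp}, but
dynamic programming solves them in polynomial time on unary input \cite{gj}.
Unless $\mathrm P=\mathrm{NP}$, a proof of the strong form must therefore let
$m$ grow.

Our reductions have $m=k+1$. Under the exponential time hypothesis,
\textsc{Independent set} cannot be solved in time $g(k)\,r^{o(k)}$ for any
computable function $g$ \cite{chkx}. The same hypothesis therefore excludes
time $g(m)\,D^{o(m)}$ for both problems, where $D$ is the common denominator
of the masses. For bin packing, a bound of this kind was asked for in
\cite{jkms} and was proved in \cite{bdw}, with a better dependence on $n$ and
by a longer argument.

\end{document}
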